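# Faithful and Consistent Attribution Methods Are Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng et al. showed that fourteen attribution methods differ only in how they allocate Taylor interaction effects, and proposed three principles of faithfulness. These principles leave the allocation ratios almost arbitrary. We add the requirement that explaining a group of variables first, and its members second, gives the same result as explaining the members directly. We prove that a method is complete, stable, sensitive and consistent in this sense if and only if it is generated by a Markov process that erases each input variable independently. We assume no linearity, positivity, baseline or randomness; all of them follow. For Taylor interactions, we determine every admissible family of ratios. These families correspond one-to-one to probability measures on $[0,1]$, with the Shapley value and Integrated Gradients at the two endpoints.

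## 1 Introduction

An attribution method explains a deep neural network (DNN) by dividing its output among the input variables. Many such methods are in use, and they often disagree. It is therefore important to know which of their design choices are forced and which are free.

Deng et al. [1] made this question concrete. They expand the network into Taylor terms $I(\kappa)$, where $\kappa$ is a degree vector, and describe a method by the ratio $w_{i,\kappa}$ of $I(\kappa)$ that it gives to variable $i$. Integrated Gradients [2] allocates in proportion to $\kappa_i$. The Shapley value [3] allocates equally among the variables involved. The three principles of [1] ask that every term be covered, go only to its own variables, and be allocated in full.

*These principles do not say how a term should be divided among its own variables.* They also do not explain why the two standard ratios have the same proportional form, or why so many methods are built from gradients, noise and occlusion.

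**Consistency.** Explanations are often produced in stages, for example patches before pixels. Deep Taylor decomposition [7] treats an attribution itself as a function to be explained. It is natural to ask that intermediate groups have no influence on the final result.

As a toy example, take $f=x_{\rm wing}^2\,x_{\rm beak}\,x_{\rm sky}$. Integrated Gradients gives $\frac12 f$ to the wing and $\frac34 f$ to the group {wing, beak}. If we explain the function $\frac34 f$ within this group, the wing receives $\frac23\cdot\frac34 f=\frac12 f$ again. The Shapley value also passes this test, but the average of the two methods fails it.

This property is the consistency of Hart and Mas-Colell [4]. Earlier work used it to single out particular methods, or gave sufficient conditions for it (Table 1). We find all methods that have it, under three faithfulness conditions.

| Work | Variables | Result |
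|---|---|---|
| [4] | binary | characterizes the (weighted) Shapley value |
| [5] | continuous | characterizes (weighted) Aumann–Shapley prices |
| [6] | continuous | sufficient conditions for linear methods |
| This paper | discrete or continuous | all solutions, without assuming linearity |

*Table 1. Results on consistent allocation.*

This paper makes three contributions.

- We prove that complete, stable, sensitive and consistent methods correspond one-to-one to ergodic Markov processes on the values of a single variable, up to the unit of time.
- We find all stable and consistent allocations of Taylor interaction effects, and show that one number governs their behavior on smooth high-dimensional networks.
- We apply the classification to existing methods. Expected Gradients and DeepLIFT RevealCancel pass the three principles of [1], but are not consistent.

## 2 Related work

### 2.1 Existing attribution methods

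**Gradient-based methods** include Gradient×Input, Integrated Gradients [2] and Expected Gradients [9]. **Perturbation-based methods** include Occlusion [10], Prediction Difference [11] and the Shapley value [3]. **Back-propagation methods**, such as Deep Taylor [7], DeepLIFT [8] and Deep SHAP [3], apply a rule at each neuron. As in [1], we consider this last family one neuron at a time.

### 2.2 Characterizing attribution methods

The closest earlier work is that of Hart and Mas-Colell [4], who introduced consistency and the potential for binary variables. McLean, Pazgal and Sharkey [5] carried both notions to Aumann–Shapley prices, the counterpart of Integrated Gradients in cost sharing. Friedman [6] showed that methods generated by associative paths are consistent. Young [12] showed that marginality can replace linearity for the Shapley value, and our stability principle is a quantitative form of marginality. Lundstrom and Razaviyayn [13] give four characterizations of Integrated Gradients, one of which prescribes the method on every monomial.

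Markov chains have also been used to *construct* allocations. Stern and Tettenhorst [14] recover the Shapley value from a Poisson equation on the hypercube. Lim [15] interprets this equation by a random walk and extends the construction to other graphs. The allocation of [14] is, up to additive constants, a two-state case of our Eq. (1). Our main result is a converse, in which the process is derived from the principles. To our knowledge, neither this converse nor the classification in Theorem 2 was known.

## 3 Unifying consistent attribution methods

### 3.1 Models and four principles

**Preliminaries.** Each variable takes values in a compact metric space $E$. We fix finite-dimensional spaces $V_1\subseteq V_2\subseteq\cdots$ of continuous real functions on $E$. They contain the constants, $\dim V_1\ge2$, and their union is dense in $C(E)$. A *model of degree $K$* on a finite set $N$ of variables is an element of $V_K^{\otimes N}$, the span of the products $\prod_{i\in N}u_i(x_i)$ with $u_i\in V_K$. There are two main cases.

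- *Discrete variables.* The set $E$ is finite, such as a vocabulary or a set of pixel values, and $V_K$ contains all functions. Every network on such inputs is a model.
- *Continuous variables.* Here $E=[0,1]$, and $V_K$ consists of the polynomials of degree at most $K$. Models are Taylor polynomials of arbitrary order.

An *attribution method* assigns to each $N$, each model $f$ and each $i\in N$ a function $a_if=a_i^Nf$ on $E^N$. The number $a_if(x)$ is the score of variable $i$ at the input $x$. The map $f\mapsto a_if$ may be nonlinear.

We make two standing assumptions. Renaming the variables renames the attributions, and a model of degree $K$ has attributions of degree $K$. The second assumption is vacuous for discrete variables, and it holds for Taylor allocations whose ratios do not depend on $x$.

Let $\|\cdot\|$ be the supremum norm. Let $\operatorname{osc}_i(f)$ be the largest change in $f$ that can be caused by changing $x_i$ alone.

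**(P1) Completeness.** The function $f-\sum_i a_if$ is constant.

**(P2) Stability.** We have $a_i0=0$. There are constants $C_K$, independent of the number of variables, such that all models $f,h$ of degree $K$ satisfy
$$\|a_if-a_ih\|\le C_K\operatorname{osc}_i(f-h).$$

**(P3) Sensitivity.** If $a_if$ and $a_ih$ agree at every input, then $f-h$ does not depend on $x_i$.

**(P4) Consistency.** For all $i\in T\subseteq N$ and all values $z$ of the variables outside $T$,
$$(a_i^Nf)(\cdot,z)=a_i^T\Big[\sum_{j\in T}(a_j^Nf)(\cdot,z)\Big].$$

Principle (P1) follows from the first and third principles of [1], but it names no baseline. Principle (P2) strengthens the second principle: effects that barely involve a variable barely affect its score. Principle (P3) is a weak converse of (P2).

### 3.2 Rewriting attribution methods as Markov processes

A *noising process* is a strongly continuous Markov semigroup $(P_t)_{t\ge0}$ on $C(E)$ that preserves each $V_K$ and forgets its starting point. The last condition means that $P_tu\to\int u\,d\pi$ uniformly for all $u\in C(E)$, where $\pi$ is a probability measure. For discrete variables, these are the continuous-time Markov chains with a unique stationary distribution. For continuous variables, they are the ergodic polynomial processes [16] on $[0,1]$.

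Write $P_t=e^{-tA}$ on each $V_K$, and let $A_i$ denote $A$ acting on variable $i$.

**Theorem 1.** *(Proof in Appendix A) An attribution method satisfies (P1)–(P4) if and only if there is a noising process such that*
$$a_if(x)=\int_0^\infty \mathbb E\big[(A_if)(X_t)\big]\,dt, \tag{1}$$
*where $X_0=x$ and the coordinates of $X_t$ follow the process independently. The process is unique up to the unit of time.*

Theorem 1 shows that every such method has the same mechanism. Noise gradually erases the input, and each variable is credited with the expected loss of output caused by its own changes. In particular, the method is linear, and its baseline is drawn independently from $\pi$ in each coordinate.

An equivalent form of Eq. (1) is
$$a_if=A_i\Phi,\qquad\text{where}\qquad \sum_{j\in N}A_j\Phi=f-\int f\,d\pi^{\otimes N}. \tag{2}$$
Thus all scores come from one scalar potential $\Phi$.

Shrinking each variable by $X_t=e^{-t}x$ gives $Au=xu'$ and Integrated Gradients. Resampling each variable from $\pi$ at rate one gives $Au=u-\int u\,d\pi$ and the Shapley value. On a vocabulary, the only freedom is a matrix of rates for replacing one token by another.

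**Corollary 1.** *(Proof in Appendix A) For continuous variables, every method satisfying (P1)–(P4) has*
$$-Au(x)=\beta(x)u'(x)+\tfrac12 M_x(\{x\})\,u''(x)+\int_{y\ne x}\frac{u(y)-u(x)-(y-x)u'(x)}{(y-x)^2}\,M_x(dy),$$
*where $\beta$ is a function and each $M_x$ is a finite positive measure on $[0,1]$.*

This is the classical form of a Markov generator [17]. Its three terms are a gradient, an infinitesimal Gaussian noise, and the replacement of $x$ by another value. The principles permit no fourth mechanism.

**Corollary 2.** *(Proof in Appendix A) For continuous variables, suppose a method satisfies (P1)–(P4) and $a_1(x_1^2x_2)=\frac23x_1^2x_2$. Then it is Integrated Gradients with baseline zero on every model.*

### 3.3 All consistent allocations of Taylor interaction effects

We return to the setting of [1]. After an affine change of each variable, the baseline is $0$ and $E=[0,1]$. A *Taylor allocation* is a linear method with
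$$a_i(x^\kappa)=w_{i,\kappa}\,x^\kappa,\qquad w_{i,\kappa}=0\ \text{ if }\kappa_i=0,\qquad \sum_iw_{i,\kappa}=1\ \text{ if }\kappa\ne0 .$$
These are the methods with fixed ratios that satisfy the three principles of [1]. The ratios may have either sign. For such a method, (P4) becomes
$$w_{i,\kappa}=w_{i,\kappa_T}\sum_{j\in T}w_{j,\kappa}\qquad(i\in T), \tag{3}$$
where $\kappa_T$ is the restriction of $\kappa$ to $T$. This is a signed form of Luce's choice axiom [18]. The next theorem does not assume (P3).

**Theorem 2.** *(Proof in Appendix B) A Taylor allocation is stable and consistent if and only if there is a probability measure $\mu$ on $[0,1]$ such that, for $\kappa\neq0$,*
$$w_{i,\kappa}=\frac{g(\kappa_i)}{\sum_jg(\kappa_j)},\qquad g(0)=0,\qquad g(k)=\int(1+r+\cdots+r^{k-1})\,\mu(dr). \tag{4}$$
*The measure is unique. The method is given by Eq. (1) with*
$$Au(x)=\int\frac{u(x)-u(rx)}{1-r}\,\mu(dr), \tag{5}$$
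*where the integrand is $xu'(x)$ at $r=1$.*

In Theorem 2, the parameter $r$ is the fraction of a variable that survives a partial occlusion. The point mass $\delta_0$ gives the Shapley value, and $\delta_1$ gives Integrated Gradients. The expression for $g$ is the Lévy–Khintchine formula for the Laplace exponent of a possibly killed subordinator [19]. For example, ratios proportional to $\sqrt{\kappa_i}$ are admissible. Ratios proportional to $\kappa_i^2$ are not, because Eq. (4) forces $g(2)\le2$.

**Corollary 3.** *(Proof in Appendix B) For a stable and consistent Taylor allocation, $\kappa_i>\kappa_j\ge1$ implies*
$$1\le \frac{w_{i,\kappa}}{w_{j,\kappa}}\le\frac{\kappa_i}{\kappa_j}.$$
*One equality on the left forces the Shapley value. One equality on the right forces Integrated Gradients.*

These methods can be used without a convergent Taylor series. Eq. (5) gives $|Au(x)|\le x\operatorname{Lip}(u)$, and each coordinate of $X_t$ has mean $e^{-t}x_i$. Hence Eq. (1) converges for every $C^1$ network. If $\mu(\{1\})=0$, it converges for every Lipschitz network, including every ReLU network.

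### 3.4 How much consistent methods can differ

Put $\theta=g(2)\in[1,2]$. The Shapley value has $\theta=1$, and Integrated Gradients has $\theta=2$. To explain a network $f$ at an input $x$ with baseline $b$, set $\Delta=x-b$ and apply Eq. (1) to $F(z)=f(b+z\odot\Delta)$ at $z=(1,\dots,1)$.

**Theorem 3.** *(Proof in Appendix B) Let $f$ be $C^4$, with all partial derivatives of orders three and four bounded by $M$ on the box between $b$ and $x$. Suppose $\|\Delta\|_2\le1$. If two methods from Theorem 2 have the same $\theta$, their attribution vectors satisfy*
$$\|a-\tilde a\|_2\le 2M\|\Delta\|_\infty .$$

When the input change is spread over many variables, Theorem 3 reduces the choice of $\mu$ to the choice of $\theta$.

This remaining choice does matter. For even $n$, take $b=0$, $x_i=n^{-1/2}$ and $f=\big(\sum_{i\le n/2}x_i\big)\big(\sum_{j>n/2}x_j^2\big)$. Here $M=2$, and Eq. (4) gives
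$$\|a-\tilde a\|_2=\tfrac12\big|(1+\theta)^{-1}-(1+\tilde\theta)^{-1}\big|$$
for every $n$.

## 4 Evaluating attribution methods

### 4.1 Existing methods

Six methods satisfy all three principles in [1]. Consistency separates them.

**Proposition 1.** *(Proof in Appendix B) Expected Gradients, with baseline coordinates drawn independently from a distribution $\pi$ on $[0,1]$, is consistent only if $\pi$ is a point mass. The ratios of DeepLIFT RevealCancel violate Eq. (3).*

Table 2 places the fourteen methods in our system. Several methods that fail the principles of [1] are exactly the operators $A_i$. By Eq. (2), each becomes faithful when it is applied to $\Phi$ in place of $f$.

| Method | Process | Role |
|---|---|---|
| Gradient×Input, and LRP-$\epsilon$ and Grad-CAM as reduced to it in [1] | shrinking | $A_if$ |
| Occlusion-1, and Occlusion-patch with patches as variables | masking | $A_if$ |
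| Prediction Difference with marginal sampling | resampling | $A_if$ |
| Integrated Gradients, and DeepLIFT Rescale at one neuron | shrinking | $A_i\Phi$ |
| Shapley value, and Deep SHAP at one neuron | masking or resampling | $A_i\Phi$ |
| Expected Gradients, DeepLIFT RevealCancel | none | inconsistent |
| LRP-$\alpha\beta$, Deep Taylor | none | unrelated allocation [1] |

*Table 2. The fourteen methods and their noising processes.*

### 4.2 The role of each added principle

Each of our additions to [1] is needed in Theorem 1.

- **Dimension-free stability.** Ratios proportional to $\kappa_i^2$ satisfy (P1), (P3) and (P4). They also satisfy (P2) if $C_K$ may depend on $|N|$. By Theorem 2, they come from no noising process.
- **Sensitivity.** On $E=\{0,1,2\}$, send the value $1$ to $0$ at rate one, and the value $2$ to $0$ at rate $\lambda$. Each score is an expected marginal contribution, so (P2) holds with constant one. The limit as $\lambda\to\infty$ satisfies (P1), (P2) and (P4). It gives $a_1=0$ for the indicator of $(x_1,x_2)=(1,2)$, so it violates (P3).
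- **Consistency.** The average of Integrated Gradients and the Shapley value satisfies (P1)–(P3). For $x_1^2x_2x_3$ and $T=\{1,2\}$, Eq. (3) would require $\frac5{12}=\frac7{12}\cdot\frac{17}{24}$, which is false.

## 5 Conclusion

Choosing a complete, stable, sensitive and consistent attribution method is the same as choosing a Markov process that erases one variable. Within the Taylor system, this choice is a probability measure on $[0,1]$, and the Shapley value and Integrated Gradients are its two extremes.

For discrete inputs, the classification covers arbitrary networks. For continuous inputs, it assumes that attribution does not raise the degree of a model. We do not know how far that assumption can be weakened.

## Appendix A

Subscripts on a linear operator or functional indicate the variables on which it acts. The exception is $A_S$, which denotes $\sum_{i\in S}A_i$.

### Proof of Theorem 1

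*A method satisfies (P1)–(P4) exactly when it is generated by a noising process.*

**Sufficiency.** Let $(P_t)$ be a noising process, and write $\pi(u)=\int u\,d\pi$. Since $V_K$ is finite-dimensional, the convergence $P_tu\to\pi(u)$ is exponential on $V_K$. Hence
$$\Phi=\int_0^\infty\big(P_t^{\otimes N}f-\pi^{\otimes N}f\big)\,dt$$
is a model of the same degree as $f$, and it satisfies Eq. (2). This gives the standing assumptions and (P1).

For $u\in V_K$, we have
$$\|AP_tu\|=\|AP_t(u-\pi(u))\|\le c_Ke^{-\delta_Kt}\operatorname{osc}(u)$$
with $\delta_K>0$. Applying Markov operators to the other variables does not increase $\operatorname{osc}_i$. By linearity, (P2) holds with $C_K=c_K/\delta_K$.

The kernel of $A$ consists of the constants. So if $A_i\Phi=0$, then $\Phi$ does not depend on $x_i$, and by Eq. (2) neither does $f$. This gives (P3).

Finally, freeze the variables outside $T$, and let $\varphi$ be the resulting slice of $\Phi$. The group receives $A_T\varphi$, and
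$$a_i^T(A_T\varphi)=A_i\int_0^\infty P_t^{\otimes T}A_T\varphi\,dt=A_i(\varphi-\pi^{\otimes T}\varphi)=A_i\varphi .$$
This gives (P4).

**Necessity.** Fix $K$ and write $V=V_K$. By (P2), each $a_i$ is continuous on $V^{\otimes N}$. We use two standard facts:

- The connected component of $0$ in a closed subgroup of $\mathbb R^d$ is a linear subspace.
- There is no continuous injection $\mathbb R^m\to\mathbb R^k$ with $k<m$, by invariance of domain.

**First step: a baseline exists.** For one variable, (P1) gives $au=u-c(u)$ with $c(u)\in\mathbb R$. By (P2), $c$ is continuous, $c(0)=0$, and $c(u+\lambda)=c(u)+\lambda$ for constants $\lambda$. We prove that $c$ is linear.

The set
$$H=\{h\in V:\ c(u+h)=c(u)\ \text{ for all }u\in V\}$$
is a closed subgroup. Let $H_0$ be its component of $0$. It is a subspace that contains no nonzero constant.

Take $f\in V\otimes V$, and put $y=a_1f$ and $y_z=y(\cdot,z)$. Principle (P4) with $T=\{1\}$ gives $c(y_z)=0$.

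Now add a function $u(x_1)$ to $f$. By (P2), $a_2$ does not change. By (P1), $a_1$ becomes $y+u-\lambda$ for a constant $\lambda$. Applying (P4) to the new model gives
$$c(y_z+u)=\lambda\quad\text{for every }z. \tag{6}$$
Since $u$ is arbitrary, $y_z-y_{z'}\in H$ for all $z,z'$. This difference is continuous in $f$ and vanishes at $f=0$, so it lies in $H_0$.

Fix $z_0\in E$. Let $U=\{u\in V:u(z_0)=0\}$ and $d=\dim U\ge1$. We obtain a continuous map
$$U\otimes V\longrightarrow (V/\mathbb R)\times(H_0\otimes U),\qquad f\longmapsto\big(y_{z_0}\bmod\mathbb R,\ \ y-y_{z_0}\otimes1\big).$$
The image of $f$ determines $y$, because $c(y_{z_0})=0$. By (P3), $y$ determines $f$ within $U\otimes V$. So the map is injective, and
$$d(d+1)\le d+d\dim H_0 .$$
Thus $V=H_0\oplus\mathbb R$. Since $c(h+\lambda)=\lambda$ for $h\in H_0$, the map $c$ is linear.

We rename $c$ as $\pi$. At this point it is only a linear functional with $\pi(1)=1$. Let $W=\ker\pi\subset V$. Every model has a unique decomposition
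$$f=\sum_{S\subseteq N}f^S,\qquad f^S\in W^{\otimes S}.$$
When $\pi$ is evaluation at a baseline, these components are the generic effects of [1].

**Second step: two variables.** Adding a function of $x_2$ does not change $a_1$. By Eq. (6), adding $u(x_1)$ changes $a_1$ by $u-\pi(u)$. The same statements hold with the variables exchanged. Therefore
$$a_1f=f^{\{1\}}+p(f^{\{1,2\}}),\qquad a_2f=f^{\{2\}}+q(f^{\{1,2\}}), \tag{7}$$
where $p$ and $q$ are the restrictions of $a_1$ and $a_2$ to $W\otimes W$.

For $h\in W\otimes W$, (P4) gives $\pi_1p(h)=0$ and $\pi_2q(h)=0$. Applying $\pi_1\pi_2$ to (P1) shows that $p(h)+q(h)=h$. It follows that $\pi_2p(h)=\pi_1q(h)=0$ as well. Thus $p$ and $q$ map $W\otimes W$ into itself. They are continuous, vanish at $0$, and are injective by (P3).

**Third step: $p$ is linear.** The set
$$G=\{h\in W\otimes W:\ p(k+h)=p(k)+p(h)\ \text{ for all }k\in W\otimes W\}$$
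is a closed subgroup. On its component $G_0$ of $0$, the map $p$ is additive, continuous and injective. So $p|_{G_0}$ extends to an invertible linear map $B$ of $W\otimes W$. We prove that $G_0=W\otimes W$.

Take $f\in W^{\otimes3}$ and $k=k(x_1,x_2)\in W\otimes W$. Put $y_i=a_if$ and $y_i'=a_i(f+k)$. By (P2), $y_3'=y_3$.

Freeze $x_2$ and apply (P4) with $T=\{1,3\}$. The two-variable models $y_1+y_3$ and $y_1'+y_3$ give the same attribution to variable 3. By (P3), $y_1'-y_1$ does not depend on $x_3$.

Next freeze $x_3=z$. Let $s_z\in W\otimes W$ be the $\{1,2\}$-component of the two-variable model $(y_1+y_2)(\cdot,\cdot,z)$. By (P1), $y_1'+y_2'$ equals $y_1+y_2+k$ up to a constant. So (P4) and Eq. (7) give
$$(y_1'-y_1)(\cdot,\cdot,z)=p(s_z+k)-p(s_z).$$
For every $k$, the right side is therefore independent of $z$.

Put $h=s_z-s_{z'}$ and $k'=s_{z'}+k$. Then $p(k'+h)-p(k')=p(s_z)-p(s_{z'})$ for every $k'$. Taking $k'=0$ shows that this common value is $p(h)$, so $h\in G$. Since $h$ is continuous in $f$ and vanishes at $f=0$, we have $h\in G_0$.

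Write $\hat y_i=y_i^{\{1,2,3\}}$ and $\hat s=\hat y_1+\hat y_2$. Then
$$s_z=(y_1+y_2)^{\{1,2\}}+\hat s(\cdot,\cdot,z).$$
Hence $\hat s(\cdot,\cdot,z)-\hat s(\cdot,\cdot,z')\in G_0$. Applying $\pi$ in the variable $z'$ shows that $\hat s\in G_0\otimes W$.

By (P4), the $\{1,2\}$-component of $y_1(\cdot,\cdot,z)$ is
$$p(s_z)=p\big((y_1+y_2)^{\{1,2\}}\big)+B\,\hat s(\cdot,\cdot,z).$$
The first term does not depend on $z$, so $\hat y_1=B_{12}\hat s$. Exchanging variables 2 and 3 in this argument gives $\hat y_1=B_{13}(\hat y_1+\hat y_3)$. By (P1),
$$f=\hat y_2+(\hat y_1+\hat y_3)=\big(I-B_{12}+B_{13}^{-1}B_{12}\big)\hat s .$$
Since $f$ was arbitrary, one fixed linear map sends $G_0\otimes W$ onto $W^{\otimes3}$. Comparing dimensions gives $G_0=W\otimes W$. Thus $p$ and $q=I-p$ are invertible linear maps.

**Fourth step: the method factorizes.** Put $R=pq^{-1}$. Let $f$ be any model on $N$, and write $y_i=a_if$. Apply (P4) to singletons and pairs. The two-variable rule (7) is now linear, so we may compare components. Together with (P1), this gives, for nonempty $S$,
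$$y_i^S=0\ \ (i\notin S),\qquad y_i^S=R_{ij}\,y_j^S\ \ (i\ne j\text{ in }S),\qquad\sum_{i\in S}y_i^S=f^S. \tag{8}$$

Take $S=N=\{1,2,3\}$. Then $f^S=(R_{13}+R_{23}+I)y_3^S$. Since $f^S$ is arbitrary, this operator is invertible, and $y_3^S$ ranges over all of $W^{\otimes3}$. Computing $y_1^S$ in two ways gives
$$R_{12}R_{23}=R_{13}.$$

Write $R=\sum_{\alpha=1}^m D_\alpha\otimes Y_\alpha$, where each of the families $(D_\alpha)$ and $(Y_\alpha)$ of operators on $W$ is linearly independent. The last identity becomes
$$\sum_{\alpha,\beta}D_\alpha\otimes Y_\alpha D_\beta\otimes Y_\beta=\sum_\alpha D_\alpha\otimes I\otimes Y_\alpha .$$
Hence $Y_\alpha D_\beta=\delta_{\alpha\beta}I$. Since $W$ is finite-dimensional, $D_1$ is invertible. If $m\ge2$, then $Y_2D_1=0$ would force $Y_2=0$. So $m=1$, and
$$R=A\otimes A^{-1} \tag{9}$$
for an invertible operator $A$ on $W$, unique up to a scalar.

By Eq. (8), $\Phi^S=A_i^{-1}y_i^S$ is the same for all $i\in S$, and $A_S\Phi^S=f^S$. So $A_S$ is surjective on $W^{\otimes S}$, hence invertible, and
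$$a_if=\sum_{S\ni i}A_iA_S^{-1}f^S. \tag{10}$$

The operator $R$ for degree $K+1$ restricts to the one for degree $K$. Applying Eq. (9) to product vectors shows that the operator $A$ for degree $K+1$ restricts to a nonzero multiple of the one for degree $K$. We rescale these operators successively and set $A1=0$. This gives one operator $A$ on $\bigcup_KV_K$.

**Fifth step: the spectrum lies in a half-plane.** Let $\lambda_1,\dots,\lambda_n$ be complex eigenvalues of $A$ on $W$, with repetitions allowed. They are nonzero. By Eq. (10), $a_1$ multiplies a product of corresponding eigenvectors by $\lambda_1/\sum_j\lambda_j$. Applying (P2) to real and imaginary parts gives
$$|\lambda_1|\le4C_K\,|\lambda_1+\cdots+\lambda_n|. \tag{11}$$

The pair $\lambda,\bar\lambda$ shows that no eigenvalue is purely imaginary. Suppose that $\operatorname{Re}\lambda>0>\operatorname{Re}\lambda'$. By Dirichlet's approximation theorem, there are positive integers $k,l$ that make $k(\lambda+\bar\lambda)+l(\lambda'+\bar\lambda')$ arbitrarily close to zero. This contradicts Eq. (11).

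Any two eigenvalues occur at a common degree, so all real parts have one sign. Replacing $A$ by $-A$ does not change Eq. (10), so we take the real parts positive.

Put $P_t=e^{-tA}$. Then $P_t1=1$, and $P_tu\to\pi(u)$ exponentially on each $V_K$. Eq. (10) becomes
$$a_if=\int_0^\infty A_iP_t^{\otimes N}f\,dt. \tag{12}$$

**Sixth step: $P_t$ is Markov.** Choose $u\in W$ and $\xi\in E$ with $Au(\xi)\ne0$. The function $\rho(t)=P_tAu(\xi)$ is analytic and not identically zero.

Let $v\in V$ satisfy $\|v\|\le1$, and let $x\in E$. Apply Eq. (12) and (P2) to the model $u\otimes Au\otimes v^{\otimes2m}$ at the input $(\xi,\xi,x,\dots,x)$. For every $m$, this gives
$$\int_0^\infty\rho(t)^2\,\big(P_tv(x)\big)^{2m}\,dt\le2C_K\|u\|\,\|Au\| .$$
If $|P_tv(x)|>1$ at some $t$, then it exceeds $1+\varepsilon$ on an interval, and the left side is unbounded in $m$. Hence $\|P_tv\|\le1$.

This holds at every degree. By density, $(P_t)$ extends to a strongly continuous contraction semigroup on $C(E)$. A functional on $C(E)$ with norm at most one that sends $1$ to $1$ is a probability measure. So each $P_t$ is Markov. Its limit $\pi$ is also a probability measure, and $P_tu\to\pi(u)$ on all of $C(E)$ by density.

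Thus $(P_t)$ is a noising process, and Eq. (12) is Eq. (1).

**Uniqueness.** Any noising process that generates the method satisfies Eq. (9), by Eq. (2). This determines $A$ up to a scalar. The scalar is positive because the eigenvalues on $W$ have positive real parts. ∎

### Proof of Corollary 1

Fix $x$. For a polynomial $h$, put
$$M_x(h)=-A\big[(\cdot-x)^2h\big](x)=\lim_{t\downarrow0}\frac1t\int(y-x)^2h(y)\,P_t(x,dy).$$
This functional is nonnegative on polynomials that are nonnegative on $[0,1]$. It is therefore given by a finite positive measure.

Write $u(y)=u(x)+(y-x)u'(x)+(y-x)^2h(y)$, so that $h(x)=u''(x)/2$. Applying $-A$ at $x$ gives the formula, with $\beta(x)=-A[\cdot-x](x)$. ∎

### Proof of Corollary 2

Let $f=x_1^2x_2$. The identity $\pi_1a_1f=0$ gives $\pi(x^2)=0$, so $\pi=\delta_0$. Then $a_2f=\frac13f$, and Eq. (8) gives $R(x^2\otimes x)=2\,x^2\otimes x$.

By Eq. (9), $Ax=\lambda x$ and $Ax^2=2\lambda x^2$ for some $\lambda>0$. Hence $P_t(x,\cdot)$ has mean $e^{-\lambda t}x$ and variance zero. The process is $X_t=e^{-\lambda t}x$, and the substitution $s=e^{-\lambda t}$ turns Eq. (1) into Integrated Gradients. ∎

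## Appendix B

### Proof of Theorem 2

*The stable and consistent Taylor allocations are exactly those in Eq. (4).*

**Necessity.** Let $p_k$ be the ratio of $x_1x_2^k$ given to variable 1. Then $p_0=1$, and $p_1=\frac12$ by symmetry. Put $g(k)=(1-p_k)/p_k$, with $g(k)=\infty$ if $p_k=0$. Thus $g(0)=0$ and $g(1)=1$.

Suppose $\kappa_1=1$. Eq. (3) with $T=\{1,j\}$ gives
$$w_{1,\kappa}=p_{\kappa_j}(w_{1,\kappa}+w_{j,\kappa}).$$
If some $g(\kappa_j)$ is infinite, then $w_{1,\kappa}=0$. Otherwise,
$$w_{j,\kappa}=g(\kappa_j)\,w_{1,\kappa},\qquad w_{1,\kappa}\Big(1+\sum_{j\ge2}g(\kappa_j)\Big)=1. \tag{13}$$

Stability gives $|w_{1,\kappa}|\le C_K$ when all degrees are at most $K$. If $g(k)<0$, suitable numbers of variables of degrees $1$ and $k$ make the bracket in Eq. (13) arbitrarily close to zero. Hence $g$ takes values in $[0,\infty]$.

For $t>0$, define $Q_tx^k=e^{-tg(k)}x^k$, with $e^{-\infty}=0$. Whether or not some $g(\kappa_j)$ is infinite, we have
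$$w_{1,\kappa}=\int_0^\infty e^{-t}\prod_{j\ge2}e^{-tg(\kappa_j)}\,dt .$$
So for $v\in V_K$ with $\|v\|\le1$, linearity and (P2) give
$$a_1\big(x_1\otimes v^{\otimes2m}\big)(1,x,\dots,x)=\int_0^\infty e^{-t}\big(Q_tv(x)\big)^{2m}dt\le C_K .$$
Letting $m\to\infty$ shows that $Q_t$ is a contraction for every $t>0$. It also fixes $1$. So $v\mapsto Q_tv(1)$ is a probability measure $\lambda_t$ on $[0,1]$, with
$$\int r^k\,\lambda_t(dr)=e^{-tg(k)}. \tag{14}$$
Its mean is $e^{-t}$. For $k\ge1$, Jensen's inequality and the bound $r^k\le r$ give $1\le g(k)\le k$.

Now take any $\kappa\ne0$ on $N$, and append one variable of degree one. Apply Eq. (13) to the longer vector, and then Eq. (3) with $T=N$. This gives $w_{i,\kappa}=g(\kappa_i)/\sum_jg(\kappa_j)$.

The probability measures $\mu_t(dr)=(1-r)\lambda_t(dr)/(1-e^{-t})$ satisfy
$$\int(1+r+\cdots+r^{k-1})\,\mu_t(dr)=\frac{1-e^{-tg(k)}}{1-e^{-t}}\longrightarrow g(k)\qquad(t\downarrow0).$$
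Any weak limit point $\mu$ satisfies Eq. (4). It is unique, because its moments are $g(k+1)-g(k)$.

**Sufficiency.** Given $\mu$, define $P_tx^k=e^{-tg(k)}x^k$. Suppose first that $\mu$ is supported in $[0,1-\varepsilon]$. Then $(P_t)$ is the semigroup of the process that jumps from $x$ to $rx$ at the finite rate $\mu(dr)/(1-r)$. In particular, each $P_t$ is a contraction on polynomials.

Every $\mu$ is a weak limit of such measures, and the contraction property passes to the limit. Since $P_t1=1$ and $g(k)\ge1$ for $k\ge1$, the semigroup extends to a noising process with $\pi=\delta_0$.

Its operator satisfies $Ax^k=g(k)x^k$, which is Eq. (5). By Eq. (2), its ratios are those in Eq. (4). By Theorem 1, the method is stable and consistent. ∎

### Proof of Corollary 3

Let $k>l\ge1$. The difference
$$g(k)-g(l)=\int(r^l+\cdots+r^{k-1})\,d\mu$$
is nonnegative, and it vanishes only for $\mu=\delta_0$.

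For $r<1$, the average of $1,r,\dots,r^{k-1}$ is strictly decreasing in $k$. Hence $g(k)/k\le g(l)/l$, with equality only for $\mu=\delta_1$. ∎

### Proof of Theorem 3

We use Lindeberg's replacement argument [20]. Eq. (5) can be written as
$$Au(z)=z\int\!\!\int_0^1u'\big(z(r+s-rs)\big)\,ds\,\mu(dr).$$
So, with $\lambda_t$ as in Eq. (14), we have $\int Au\,d\lambda_t=\int u'\,d\nu_t$ for a positive measure $\nu_t$ on $[0,1]$. Taking $u=z$ and $u=z^2$ shows that $\nu_t$ has mass $e^{-t}$ and first moment $\frac\theta2e^{-\theta t}$. Eq. (1) now reads
$$a_i=\int_0^\infty\!\!\int\partial_iF(z)\ \nu_t(dz_i)\prod_{j\ne i}\lambda_t(dz_j)\,dt .$$

For two methods with the same $\theta$, the measures $\nu_t$ agree on affine functions, and the measures $\lambda_t$ agree on quadratics. Replace the factors of one method by those of the other, one at a time.

By Taylor's theorem, replacing the factor for $z_i$ changes the inner integral by at most $e^{-t}\|\partial_i^3F\|$. Replacing the factor for $z_j$ changes it by at most $e^{-t}\|\partial_i\partial_j^3F\|$. Integrating over $t$ gives
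$$|a_i-\tilde a_i|\le M|\Delta_i|\Big(\Delta_i^2+\sum_j|\Delta_j|^3\Big)\le2M\|\Delta\|_\infty|\Delta_i| .$$
Taking the Euclidean norm over $i$ completes the proof. ∎

### Proof of Proposition 1

Let $\pi$ have mean $m$ and variance $\sigma^2$. Put $\ell_i=x_i-m$ and $f=\ell_1^2\ell_2$. At the point $sx+(1-s)b$, the two factors of $f$ have expectations $s^2\ell_1^2+(1-s)^2\sigma^2$ and $s\ell_2$. Expected Gradients therefore gives
$$a_1f=\int_0^1\big(2s\ell_1^2-2(1-s)\sigma^2\big)\,s\ell_2\,ds=\Big(\frac23\ell_1^2-\frac13\sigma^2\Big)\ell_2 .$$

For one variable, the method is $u\mapsto u-\pi(u)$. So (P4) with $T=\{1\}$ requires $\pi_1a_1f=0$. But $\pi_1a_1f=\frac13\sigma^2\ell_2$, which forces $\sigma=0$.

For RevealCancel, let variables 1 and 2 contribute positively to a neuron, and let variable 3 contribute negatively. By [1, Theorem 15], the term $x_1x_2x_3$ has ratios $(\frac14,\frac14,\frac12)$, and the term $x_1x_3$ has ratios $(\frac12,\frac12)$. Eq. (3) with $T=\{1,3\}$ would require $\frac14=\frac12\cdot\frac34$, which is false. ∎
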